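\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\def\mb{\mathbf}
\def\mc{\mathcal}
\def\ol{\overline}
\def\bds{\boldsymbol}
\def\E{\mathbb{E}}
\def\iu{\mathrm{i}}
\def\GT{\textbf{\texttt{GT-SAGA}}}
\DeclareMathOperator{\re}{Re}
\newcommand{\mn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}

\begin{document}
\title{Sharp Complexity of \GT{} on a Given Directed Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\GT{} is a variance-reduced gradient tracking method for finite sums distributed over a network with doubly stochastic weights $W$. Its known complexity bound is quadratic in the condition number $Q$, grows with the imbalance of the data, and sees $W$ only through its second singular value. We replace it by $\mc{O}((M+T(W,Q))\log\frac1\epsilon)$, where $M$ is the largest local batch and $T$ is computed from the resolvent of $W$. The new bound needs no convexity, only two inequalities relative to the minimizer. In this class it is tight for every $W$ once $Q$ is large. For symmetric and for directed circulant weights, we evaluate $T$ from the eigenvalues and prove tightness for every $Q$, already on strongly convex quadratics. The formula shows that a slight asymmetry of the weights can slow \GT{} by a factor polynomial in the network size. A change of the tracker removes this loss.
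\end{abstract}

\section{Introduction}
Suppose that $n\ge2$ nodes communicate over a directed graph in order to solve
\[
\mbox{P1}:\quad\min_{\mb x\in\mathbb R^p}f(\mb x)\triangleq\frac1n\sum_{i=1}^nf_i(\mb x),\qquad f_i(\mb x)\triangleq\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb x),
\]
where only node $i$ can evaluate the gradients of the components $f_{i,j}$. The method \GT{} of Xin, Khan and Kar~\cite{XKK} combines gradient tracking~\cite{DIGing,QuLi} with SAGA~\cite{SAGA}. An iteration costs one component gradient per node and one communication round. We consider it under the following assumptions.

\begin{assump}\label{A1}
Every $f_{i,j}$ is $\mu$-strongly convex and $L$-smooth.
\end{assump}
\begin{assump}\label{A2}
Every $f_{i,j}$ is differentiable, $\nabla f(\mb x^*)=0$, and for all $i$ and $\mb x$,
\[
\big\langle\nabla f_i(\mb x)-\nabla f_i(\mb x^*),\mb x-\mb x^*\big\rangle\ge\max\Big\{\mu\|\mb x-\mb x^*\|^2,\ \frac1{Lm_i}\sum_{j=1}^{m_i}\|\nabla f_{i,j}(\mb x)-\nabla f_{i,j}(\mb x^*)\|^2\Big\}.
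\]
\end{assump}
\begin{assump}\label{A3}
The weight matrix $W$ is doubly stochastic and primitive.
\end{assump}

Here $0<\mu\le L$, and Assumption~\ref{A3} is in force throughout. Assumption~\ref{A1} implies Assumption~\ref{A2} by co-coercivity. The latter is a one-point condition of the kind used in~\cite{LRP,Loizou}, and it allows non-convex functions.

Let $M\triangleq\max_im_i$, $m\triangleq\min_im_i$ and $Q\triangleq L/\mu$, and let $\sigma$ be the second singular value of $W$. Under Assumption~\ref{A1}, the main theorem of~\cite{XKK} gives the iteration complexity\footnote{The theorem in~\cite{XKK} prints the ratio as $m/M$. Its introduction and proof have $M/m$. The journal version~\cite{XKK2} obtains the same bound for smooth components when only $f$ is strongly convex.}
\begin{equation}\label{old}
\mc O\Big(\max\Big\{M,\frac Mm\frac{Q^2}{(1-\sigma)^2}\Big\}\log\frac1\epsilon\Big).
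\end{equation}
This bound does not distinguish networks with the same $\sigma$. It is void when $\sigma=1$, which Assumption~\ref{A3} permits.

We show that a different quantity governs \GT{}. Let $A$ be the restriction of $W$ to $\mb 1^\perp\subset\mathbb C^n$, whose spectral radius $\rho(A)$ is less than one. For $0\le r<1-\rho(A)$, define
\begin{equation}\label{index}
G(z)\triangleq(z-1)(zI-A)^{-2},\qquad\Lambda(r)\triangleq\max\Big\{1,\ \sup_{|z|\ge1-r}\ \sup_{\mb v\in\mb 1^\perp,\|\mb v\|=1}-\re\big(\mb v^*G(z)\mb v\big)\Big\}.
\end{equation}
Set $\Lambda(r)\triangleq\infty$ for larger $r$, and let
\[
T=T(W,Q)\triangleq\inf\{t>1:\ Q\Lambda(1/t)\le t\}.
\]
We also use the mixing time $\tau\triangleq\min\{k:\|A^k\|\le\frac12\}$, which is always finite and at most $2/(1-\sigma)$. Omitting the factor $\log\frac1\epsilon$, our results are the following.

\begin{enumerate}
\item Under Assumption~\ref{A2}, \GT{} has complexity $\mc O(M+T)$ for every $W$, and $T\le32Q\tau^2$ (Theorem~\ref{T1}). Even this crude estimate removes a factor $QM/m$ from the second term of~\eqref{old}.
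\item Under Assumption~\ref{A1}, if $W$ is symmetric or circulant, the worst-case complexity with the best constant step-size is
\begin{equation}\label{formula}
\Theta\Big(M+Q\,\nu(W)+\frac{\sqrt Q}{1-\sigma}\Big),\qquad\nu(W)\triangleq1+\max_{\lambda\ne1}\frac{|\arg\lambda|^2}{(1-|\lambda|)^2\,|1-\lambda|},
\end{equation}
for all $Q$ and all batch sizes (Theorem~\ref{T2}). The maximum is over the eigenvalues of $W$, with $\arg0\triangleq0$. We call $W$ \emph{circulant} if the nodes form an abelian group and $w_{il}$ depends only on $l-i$. Directed rings, tori and exponential graphs are examples.
\item Under Assumption~\ref{A2}, for \emph{every} $W$ and all large $Q$, the worst-case complexity is $\Theta(M+T)=\Theta(M+Q\Lambda(0))$ (Theorem~\ref{T3}).
\item A modified tracker with the same gradient and communication cost per iteration has complexity $\mc O(M+Q+\tau\sqrt Q)$ for every $W$, under Assumption~\ref{A2} (Theorem~\ref{T4}).
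\end{enumerate}

As an example, let $P$ be the cyclic shift on $n$ nodes and $W=\frac12I+\frac{1+\eta}4P+\frac{1-\eta}4P^\top$, a ring with drift $\eta\in[0,1]$. Its eigenvalues are $\cos^2\frac\phi2+\frac{\iu\eta}2\sin\phi$ with $\phi\in\frac{2\pi}n\mathbb Z$. For small $\phi$, $1-|\lambda|$ has order $\phi^2$ and $|\arg\lambda|$ has order $\eta|\phi|$. Thus~\eqref{old} is at least of order $M+Q^2n^4$ for every $\eta$, whereas~\eqref{formula} is
\[
\Theta\Big(M+Q+\frac{Q\eta^2n^4}{1+\eta n}+\sqrt Q\,n^2\Big).
\]
For large $Q$, a drift of $1/n$ already costs a factor $n^2$, and the directed ring ($\eta=1$) costs a factor $n^3$.

Table~\ref{tab} compares these bounds with earlier work. For symmetric weights, gradient tracking is known to have complexity linear in $Q$~\cite{ARYS,KLS}. The closest variance-reduced result is VR-DIGing~\cite{LLF}, which uses SVRG and symmetric positive definite weights. For such weights, our term $Q+\sqrt Q/(1-\sigma)$ is never of larger order than its round count $Q+(1-\sigma)^{-2}$. Tian, Chai and Xu~\cite{TCX} compute worst-case rates of full-batch gradient tracking in terms of $\sigma$. Alghunaim, Cai and Sayed~\cite{ACS} study how complex eigenvalues amplify gradient noise when there is no variance reduction. We are not aware of earlier matching bounds for \GT{} on a given directed network.

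Under Assumption~\ref{A1}, accelerated methods~\cite{ADFS,LLF,ADOM,CESAR} remain faster than \GT{} for large $Q$, and we do not improve their bounds in that class. Their guarantees rely on convexity. Without convexity, Theorem~\ref{T4} matches the total cost of~\cite{ADOM} whenever $Q\le M+\tau^2$, and it is the best bound we know for any method on general directed networks under Assumption~\ref{A2}. With exact averaging by a server, a $\sqrt Q$ round count under one-point conditions is known from~\cite{ZCSL}.

Our upper bounds are an instance of the circle criterion of control theory. Such arguments were applied to optimization in~\cite{LRP}, to SAGA in~\cite{HSR}, and to deterministic decentralized methods, with the network described by $\sigma$, in~\cite{SVL}. Theorem~\ref{T3} is in the spirit of the losslessness results of~\cite{MT} and borrows an interpolation idea from~\cite{GE}.

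Section~\ref{sec:alg} recalls \GT{} and states the modified tracker. Section~\ref{sec:an} contains the analysis.

\begin{table}[h]
\caption{Component gradients per node plus communication rounds, for $m=M$ and without the factor $\log\frac1\epsilon$}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Algorithm}&\textbf{Weights}&\textbf{Uses convexity}&\textbf{Complexity}\\\hline
\GT{}~\cite{XKK}&$\sigma<1$&yes&$\mc O(M+Q^2/(1-\sigma)^2)$\\\hline
VR-DIGing~\cite{LLF}&symmetric, lazy&yes&$\mc O(M+Q+1/(1-\sigma)^2)$\\\hline
VR-EXTRA~\cite{LLF}&symmetric, lazy&yes&$\mc O(M+Q+1/(1-\sigma))$\\\hline
ADOM+VR~\cite{ADOM}&$\sigma<1$&yes&$\mc O(M+\sqrt{MQ}+\sqrt Q/(1-\sigma))$\\\hline
\GT{} (Theorem~\ref{T1})&any&no&$\mc O(M+T(W,Q))$\\\hline
\GT{} (Theorem~\ref{T2})&symmetric or circulant&no&$\Theta(M+Q\nu(W)+\sqrt Q/(1-\sigma))$\\\hline
Modified tracker (Theorem~\ref{T4})&any&no&$\mc O(M+Q+\tau\sqrt Q)$\\\hline
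\end{tabular}
\end{table}

\section{\GT{}: Algorithm Description}\label{sec:alg}
In Algorithm~\ref{alg}, node $i$ keeps an estimate $\mb x_i^k$, a tracker $\mb y_i^k$ and a table of past gradients $\bds\phi_{i,j}^k$. All draws are independent. The draw at $k=0$ has no effect, so $\mb y_i^0=\mb g_i^0=\nabla f_i(\mb x_i^0)$ and the iterates are those of~\cite{XKK}.

\begin{algorithm}[H]
\caption{\GT{}~\cite{XKK} at node $i$}\label{alg}
\begin{algorithmic}[1]
\Require $\mb x_i^0\in\mathbb R^p$; $\alpha>0$; $\bds\phi_{i,j}^0=\nabla f_{i,j}(\mb x_i^0)$ for all $j$; $\mb y_i^{-1}=\mb g_i^{-1}=0$.
\For{$k=0,1,2,\dots$}
\State Draw $s=s_i^k$ uniformly from $\{1,\dots,m_i\}$.
\State $\mb g_i^k=\nabla f_{i,s}(\mb x_i^k)-\bds\phi_{i,s}^k+\frac1{m_i}\sum_j\bds\phi_{i,j}^k$
\State $\bds\phi_{i,s}^{k+1}=\nabla f_{i,s}(\mb x_i^k)$, and $\bds\phi_{i,j}^{k+1}=\bds\phi_{i,j}^k$ for $j\ne s$
\State $\mb y_i^k=\sum_lw_{il}\mb y_l^{k-1}+\mb g_i^k-\mb g_i^{k-1}$
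\State $\mb x_i^{k+1}=\sum_lw_{il}\mb x_l^k-\alpha\mb y_i^k$
\EndFor
\end{algorithmic}
\end{algorithm}

We drop the node index to denote stacked vectors, on which $W$ acts blockwise. The \emph{modified tracker} of Theorem~\ref{T4} takes $\beta\triangleq1/(300\tau)$, $\bds\xi^0=\mb x^0$ and $\mb v^0=\mb w^0=0$, and replaces lines 5 and 6 by
\begin{equation}\label{mod}
\begin{aligned}
\mb x^{k+1}&=\mb x^k-\alpha\mb g^k-2\beta(\mb x^k-\bds\xi^k)-\mb w^k,&\qquad\mb w^{k+1}&=\mb w^k+\beta^2\mb v^k,\\
\bds\xi^{k+1}&=W\bds\xi^k+2\beta(\mb x^k-\bds\xi^k),&\mb v^{k+1}&=W(\mb v^k-\mb x^k)+\mb x^k.
\end{aligned}
\end{equation}
Each node still sends two vectors per round. The recursion combines elastic averaging~\cite{EASGD}, integral feedback~\cite{Kia} and dynamic average consensus~\cite{ZM}. It is designed so that the disagreement between nodes evolves almost as it would under \GT{} with the symmetric weights $(1-\beta)I+\frac\beta n\mb 1\mb 1^\top$.

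\section{\GT{}: Convergence Analysis}\label{sec:an}
\subsection{Preliminaries}
The symbols $\lesssim$, $\asymp$, $\mc O$ and $\Theta$ hide only absolute constants. For a stacked vector $\mb a$, let $\ol{\mb a}$ be the average of its blocks and $\mb a_\perp\triangleq\mb a-\mb 1\otimes\ol{\mb a}$. Let $\nabla\mb f^*$ stack the vectors $\nabla f_i(\mb x^*)$, and put
\[
\mb e^k\triangleq\mb x^k-\mb 1\otimes\mb x^*,\qquad\mb u^k\triangleq\mb g^k-\nabla\mb f^*,\qquad\mb d^k\triangleq\mb y^k-\mb u^k,\qquad D\triangleq\|\mb e^0\|+\alpha\|\nabla\mb f^*\|.
\]
In these variables \GT{} reads
\begin{equation}\label{sys}
\mb e^{k+1}=W\mb e^k-\alpha(\mb d^k+\mb u^k),\qquad\mb d^{k+1}=W\mb d^k+(W-I)\mb u^k,\qquad\mb d^0=\nabla\mb f^*.
\end{equation}
In particular $\ol{\mb d}^k=0$. Let $\mc F^k$ be generated by the draws before time $k$. It determines $\mb x^k$ and the tables at time $k$. The first lemma is standard~\cite{SAGA}.

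\begin{lem}\label{Lsaga}
Let $q_i^k\triangleq\frac1{m_i}\sum_j\|\nabla f_{i,j}(\mb x_i^k)-\nabla f_{i,j}(\mb x^*)\|^2$ and $t_i^k\triangleq\frac1{m_i}\sum_j\|\bds\phi_{i,j}^k-\nabla f_{i,j}(\mb x^*)\|^2$. Then $\E[\mb u_i^k|\mc F^k]=\nabla f_i(\mb x_i^k)-\nabla f_i(\mb x^*)$, and
\[
\E[\|\mb u_i^k\|^2|\mc F^k]\le2q_i^k+2t_i^k,\qquad\E[t_i^{k+1}|\mc F^k]=\Big(1-\frac1{m_i}\Big)t_i^k+\frac{q_i^k}{m_i}.
\]
\end{lem}

The second lemma collects basic properties of $\Lambda$.

\begin{lem}\label{Lindex}
The function $\Lambda$ is nondecreasing and continuous at $0$, and in~\eqref{index} it suffices to take $|z|=1-r$. Moreover, $\Lambda(0)\le2/(1-\sigma)^2$, $T\le32Q\tau^2$, and
\begin{equation}\label{res}
\|(zI-A)^{-1}\|\le4\tau\qquad\text{for }|z|\ge1-\tfrac1{4\tau}.
\end{equation}
\end{lem}
\begin{proof}
For each $\mb v$, the function $\re(\mb v^*G(z)\mb v)$ is harmonic in $|z|>\rho(A)$ and vanishes at infinity. The first sentence follows from the definition, the maximum principle and the continuity of $G$. The bound on $\Lambda(0)$ follows from $\|A\|=\sigma$.

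Next, $\|A^k\|\le2^{-\lfloor k/\tau\rfloor}$, and $|z|^\tau\ge\frac34$ in~\eqref{res}. The Neumann series of the resolvent is therefore bounded by $\tau\sum_{j\ge0}2^{-j}(4/3)^{j+1}=4\tau$. Hence $\Lambda(\frac1{4\tau})\le32\tau^2$, and $t=32Q\tau^2$ satisfies $Q\Lambda(1/t)\le t$.
\end{proof}

Given $\delta\in(0,1)$ and a horizon $K$, we use the weighted inner product and norm
\[
[\mb a,\mb b]\triangleq\sum_{k=0}^K(1-\delta)^{-2k}\,\E\langle\mb a^k,\mb b^k\rangle,\qquad\mn{\mb a}^2\triangleq[\mb a,\mb a].
\]
For any nonnegative numbers $V^k$, summation by parts gives
\begin{equation}\label{tel}
\sum_{k=0}^K(1-\delta)^{-2k}(V^k-V^{k+1})\le V^0+2\delta\sum_{k=0}^K(1-\delta)^{-2k}V^k.
\end{equation}

To state lower bounds, fix $W$, $\mu$, $L$ and a class of problems, and define
\[
\varrho(\alpha)\triangleq\sup\ \limsup_{k\to\infty}\big(\E\|\mb e^k\|^2\big)^{1/(2k)},\qquad\mc C\triangleq\inf\Big\{\frac1{1-\varrho(\alpha)}:\ \varrho(\alpha)<1\Big\}.
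\]
The supremum is over the class, all dimensions and all starting points. Up to an absolute factor, $\mc C$ is the coefficient of $\log\frac1\epsilon$ in the worst-case complexity of \GT{} with the best constant step-size.

Finally, for an eigenvalue $\lambda\ne1$ of $W$ we write
\[
\gamma\triangleq1-|\lambda|,\qquad\theta\triangleq|\arg\lambda|\in[0,\pi],\qquad\ell\triangleq1-\lambda,\qquad\nu_\lambda\triangleq\frac{\theta^2}{\gamma^2|\ell|}.
\]
The triangle inequality gives $\max\{\gamma,\theta/\pi\}\le|\ell|\le\gamma+\theta$. In particular $\nu_\lambda\le\pi\theta/\gamma^2$.

\subsection{Auxiliary Results}
The upper bound compares two estimates of $[\mb u,\mb e]$. The first uses only the gradient estimator, so it also applies to~\eqref{mod}. Each table is summed over time at its own node, which is why the ratio $M/m$ does not appear.

\begin{lem}\label{Loracle}
Under Assumption~\ref{A2}, if $\delta\le\frac1{4M}$, then
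\[
\mu\mn{\mb e}^2\le[\mb u,\mb e],\qquad\mn{\mb u}^2\le6L[\mb u,\mb e]+4ML^2\|\mb e^0\|^2.
\]
\end{lem}
\begin{proof}
Let $\hat q_i$ and $\hat t_i$ be the sums of $\E q_i^k$ and $\E t_i^k$ over $k\le K$ with weights $(1-\delta)^{-2k}$. Lemma~\ref{Lsaga} and Assumption~\ref{A2} give the first claim and $\sum_i\hat q_i\le L[\mb u,\mb e]$. Summing the recursion for $t_i^k$ gives
\[
(1-\delta)^2(\hat t_i-t_i^0)\le\Big(1-\frac1{m_i}\Big)\hat t_i+\frac{\hat q_i}{m_i}.
\]
Since $(1-\delta)^2\ge1-\frac1{2m_i}$, we get $\hat t_i\le2\hat q_i+2m_it_i^0$. Thus $\mn{\mb u}^2\le\sum_i(6\hat q_i+4Mt_i^0)$. By Assumption~\ref{A2} and the Cauchy--Schwarz inequality, $q_i^0\le L\sqrt{q_i^0}\,\|\mb e_i^0\|$. Hence $t_i^0=q_i^0\le L^2\|\mb e_i^0\|^2$.
\end{proof}

The second estimate uses only the linear recursion~\eqref{sys}.

\begin{lem}\label{Lnet}
Let $r>0$, $\Lambda\triangleq\Lambda(r)<\infty$, $\delta\le r/2$ and $\Psi^2\triangleq8\Lambda^2D^2/r^3$. Then
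\[
[\mb u,\mb e]\le\alpha\Lambda\mn{\mb u}^2+\frac\delta\alpha\mn{\mb e}^2+\frac{D^2}{2\alpha}+\Psi\mn{\mb u}.
\]
\end{lem}
\begin{proof}
We split $[\mb u,\mb e]=n[\ol{\mb u},\ol{\mb e}]+[\mb u_\perp,\mb e_\perp]$. From $\ol{\mb e}^{k+1}=\ol{\mb e}^k-\alpha\ol{\mb u}^k$ we have $2\alpha\langle\ol{\mb u}^k,\ol{\mb e}^k\rangle=\|\ol{\mb e}^k\|^2-\|\ol{\mb e}^{k+1}\|^2+\alpha^2\|\ol{\mb u}^k\|^2$. By~\eqref{tel},
\begin{equation}\label{avg}
n[\ol{\mb u},\ol{\mb e}]\le\frac{D^2}{2\alpha}+\frac\delta\alpha\mn{\mb e}^2+\frac{\alpha n}2\mn{\ol{\mb u}}^2.
\end{equation}

Expand $G(z)=\sum_{k\ge1}G_kz^{-k}$, where $G_1=I$ and $G_k=kA^{k-1}-(k-1)A^{k-2}$ for $k\ge2$. Solving~\eqref{sys} gives
\[
\mb e_\perp^k=\bds\psi^k-\alpha\sum_{j<k}G_{k-j}\mb u_\perp^j,\qquad\bds\psi^k\triangleq A^k\mb e_\perp^0-\alpha kA^{k-1}\mb d^0.
\]
On each sample path let $\hat{\mb u}(z)\triangleq\sum_{k\le K}\mb u_\perp^kz^{-k}$. Parseval's identity on the circle $z=(1-\delta)e^{\iu\omega}$ and~\eqref{index}, applied to each of the $p$ coordinates, yield
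\begin{equation}\label{pars}
[\mb u_\perp,\mb e_\perp-\bds\psi]=-\frac\alpha{2\pi}\,\E\int_0^{2\pi}\re\big(\hat{\mb u}(z)^*G(z)\hat{\mb u}(z)\big)\,d\omega\le\alpha\Lambda\mn{\mb u_\perp}^2.
\end{equation}
Since $\Lambda\ge1$, the lemma follows from~\eqref{avg} and~\eqref{pars} once we show $\mn{\bds\psi}\le\Psi$.

On $|z|=1-r$, the matrix $\Phi\triangleq2\Lambda I+G+G^*$ is positive semidefinite and has mean $2\Lambda I$. Because $2|\mb a^*\Phi\mb b|\le\mb a^*\Phi\mb a+\mb b^*\Phi\mb b$, each Fourier coefficient of $\Phi$ has norm at most $2\Lambda$. That is, $\|G_k\|\le2\Lambda(1-r)^k$. The telescoping sum $kA^{k-1}=-\sum_{j>k}G_j$ now shows that $\|A^k\|$ and $\|kA^{k-1}\|$ are both at most $\frac{2\Lambda}r(1-r)^k$. As $1-r\le(1-\delta)(1-\frac r2)$,
\[
\mn{\bds\psi}^2\le\frac{4\Lambda^2D^2}{r^2}\sum_{k\ge0}\Big(1-\frac r2\Big)^{2k}\le\Psi^2.\qedhere
\]
\end{proof}

Next we evaluate $T$ for normal weights, which include symmetric and circulant ones.

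\begin{lem}\label{Lnormal}
If $W$ is normal, then $T\lesssim Q\nu(W)+\sqrt Q/(1-\sigma)$.
\end{lem}
\begin{proof}
Here $\sigma=\rho(A)<1$. We show that $\Lambda(r)\lesssim\nu(W)+r/(1-\sigma)^2$ for $r\le(1-\sigma)/2$. Then $Q\Lambda(1/t)\le t$ holds when $t$ is a large absolute multiple of the claimed bound.

By normality, it suffices to bound $-\re g(z)$ on $|z|=1-r$, where $g(z)\triangleq(z-1)/(z-\lambda)^2$ and $\lambda$ is an eigenvalue of $A$. Note that $|z-\lambda|\ge\gamma/2$ for $|z|\ge1-r$. If $\theta\ge\gamma$, then $|\ell|\le2\theta$ and
\[
|g(z)|\le\frac1{|z-\lambda|}+\frac{|\ell|}{|z-\lambda|^2}\le\frac{6|\ell|}{\gamma^2}\le24\nu_\lambda.
\]

If $\theta<\gamma$, then $|\ell|\le2\gamma$ and $|z-1|\le5|z-\lambda|$, so $|g'(z)|\le44/\gamma^2$. Moving radially to the unit circle therefore changes $g$ by at most $44r/\gamma^2$. Let $|z|=1$ and $\zeta\triangleq z-1\ne0$, and write $\ell=a+\iu b$, so that $0\le a\le2\gamma$ and $|b|\le\theta$. We have $1/g=\zeta+2\ell+\ell^2/\zeta$, $\re\zeta=-|\zeta|^2/2$ and $\re(1/\zeta)=-1/2$. Hence
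\[
-\re g=-|g|^2\re\frac1g\le\frac{\frac12|\zeta|^2(|\zeta|^2+|\ell|^2)+2a|\zeta|(|b|-|\zeta|)}{|z-\lambda|^4}\le59+\frac{ab^2}{2\gamma^4}\le59+2\nu_\lambda,
\]
where we used $|z-\lambda|\ge\max\{\gamma,|\ell|/2,|\zeta|/3\}$.
\end{proof}

We turn to lower bounds. In Lemmas~\ref{LM}--\ref{Leig}, the batch sizes are arbitrary and the class is any one that contains the quadratic problems satisfying Assumption~\ref{A1}. The first obstacle is the familiar one that a component may remain unsampled; compare~\cite{Hannah}.

\begin{lem}\label{LM}
For every $\alpha>0$, we have $\varrho(\alpha)\ge1-1/M$.
\end{lem}
\begin{proof}
We may assume $m_1=M\ge2$. Take $f_{i,j}(x)=\frac\mu2x^2$ and $x_i^0=1$. Let $\mc E_k$ be the event that node $1$ avoids index $1$ at times $0,\dots,k-2$ and draws index $2$ at time $k-1$. On $\mc E_k$, the values of $x_1^{k+1}$ for $s_1^k=1$ and $s_1^k=2$ differ by $\alpha\mu|1-x_1^{k-1}|$. So $\E[(x_1^{k+1})^2|\mc F^k]\ge\frac{\alpha^2\mu^2}{2M}(1-x_1^{k-1})^2$ on $\mc E_k$. Using $1\le2(1-x)^2+2x^2$, we obtain
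\[
\frac1M\Big(1-\frac1M\Big)^{k-1}=\mathbb P(\mc E_k)\le\frac{4M}{\alpha^2\mu^2}\E(x_1^{k+1})^2+2\E(x_1^{k-1})^2.
\]
Thus $\varrho(\alpha)^2\ge1-1/M$, which implies the claim.
\end{proof}

On quadratics the mean of the iterates evolves linearly. We identify $\mathbb C^q$ with $\mathbb R^{2q}$, so that Hermitian matrices become real symmetric ones.

\begin{lem}\label{Lmode}
Let $H=\operatorname{diag}(H_1,\dots,H_n)$, where each $H_i$ is Hermitian with spectrum in $[\mu,L]$. If $z\ne1$, $\mb e\ne0$ and
\begin{equation}\label{mode}
(zI-W)^2\mb e+\alpha(z-1)H\mb e=0,
\end{equation}
then $\varrho(\alpha)\ge|z|$.
\end{lem}
\begin{proof}
Put $\mb d\triangleq\alpha^{-1}(W-zI)\mb e-H\mb e$. By~\eqref{mode}, $(zI-W)\mb d=(W-I)H\mb e$, and averaging over the nodes gives $\ol{\mb d}=0$. Take $f_{i,j}(\mb x)=\frac12\langle\mb x,H_i\mb x\rangle+\langle\mb d_i,\mb x\rangle$ and $\mb x^0=\mb e$. The minimizer is $0$, $\mb d^0=\mb d$ and $\E\mb u^k=H\,\E\mb e^k$. Induction in~\eqref{sys} gives $\E\mb e^k=z^k\mb e$ and $\E\mb d^k=z^k\mb d$. Jensen's inequality completes the proof.
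\end{proof}

The next lemma shows that every eigenvalue in~\eqref{formula} is a real obstacle. Eigenvalues of large argument are exposed by identical local Hessians. For those of small argument we use local Hessians that do not commute, which couple the eigenvector to the network average.

\begin{lem}\label{Leig}
Let $W$ be symmetric or circulant, let $\lambda\ne1$ be an eigenvalue, and suppose that $\Delta\triangleq1-\varrho(\alpha)>0$. Then
\[
\Delta\le\frac2Q,\qquad\Delta\le\frac{2|\ell|}{\sqrt Q},\qquad\Delta\,\nu_\lambda\lesssim\frac1Q.
\]
\end{lem}
\begin{proof}
Put $h\triangleq\alpha L$ and $h_0\triangleq\alpha\mu=h/Q$. Lemma~\ref{Lmode} with $\mb e=\mb 1$ and $H\in\{\mu I,LI\}$ gives, for every $W$,
\begin{equation}\label{gd}
\varrho(\alpha)\ge\max\{|1-\alpha\mu|,|1-\alpha L|\}.
\end{equation}
So $h<2$ and $\Delta\le h/Q$, which proves the first claim.

Now take $H=LI$ and an eigenvector for $\lambda$. By Lemma~\ref{Lmode}, both roots $z_1,z_2$ of $(z-\lambda)^2+h(z-1)$ have modulus at most $1-\Delta$. They satisfy
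\[
z_1+z_2=2\lambda-h,\quad z_1z_2=\lambda^2-h,\quad(1-z_1)(1-z_2)=\ell^2,\quad(z_1-z_2)^2=h^2+4h\ell.
\]
The numbers $1-z_1$ and $1-z_2$ sum to $2\ell+h$, so one of them has modulus at least $h/2$. The other then shows that
\begin{equation}\label{slow}
\Delta\le2|\ell|^2/h.
\end{equation}
Multiplying by $\Delta\le h/Q$ proves the second claim.

For the third claim we may assume $\lambda=(1-\gamma)e^{\iu\theta}$ with $\theta>0$. We fix absolute constants in this order: $\varepsilon$ small, $C_1$ large, $c_2$ small, and $\gamma_0$ small. Since $\nu_\lambda\le\pi^2/\gamma^2$, the first claim lets us assume $\gamma\le\gamma_0$.

\emph{Case 1: $\theta\ge C_1\gamma$.} It suffices to prove $h\lesssim\gamma^2/\theta$.

We first exclude $\theta\in[0.9,1.2]$. In that range $W$ is circulant, and $\lambda=\sum_lw_{0l}\chi(l)$ for a character $\chi$ of the group. The inequality $1-\cos2\phi\le4(1-\cos\phi)$ shows that the eigenvalue $\lambda'=\sum_lw_{0l}\chi(l)^2$ has $\re(e^{-2\iu\theta}\lambda')\ge1-4\gamma$. So $1-|\lambda'|\le4\gamma$ and $\arg\lambda'\in[1.7,2.5]$. The bound on $h$ for $\lambda'$ implies the one for $\lambda$. We may therefore assume $\theta\notin[0.9,1.2]$, which gives $|\cos\frac{3\theta+\pi}4|\ge0.1$. We also have
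\begin{equation}\label{ell}
\ell=1-e^{\iu\theta}+\gamma e^{\iu\theta}=2\sin\tfrac\theta2\;e^{\iu(\theta-\pi)/2}\big(1+\mc O(1/C_1)\big).
\end{equation}

Next we show $h\le\varepsilon\theta$. If $\frac\pi4\le\theta\le\frac\pi2$, then $1\ge|z_1z_2|^2\ge|\lambda|^4+h^2$. If $\theta\ge\frac\pi2$, then $4\ge|z_1+z_2|^2\ge4|\lambda|^2+h^2$. In both cases $h^2\le8\gamma$, which suffices. If $\theta<\frac\pi4$, then~\eqref{ell} gives $\cos(2\arg\ell)\le-\frac12$. Since $\re\frac1{1-z}\ge\frac12$ in the unit disc,
\[
0\le\re\Big(\frac1{1-z_1}+\frac1{1-z_2}\Big)-1=\frac{1-|\lambda|^2+h\cos(2\arg\ell)}{|\ell|^2}\le\frac{2\gamma-h/2}{|\ell|^2}.
\]
So $h\le4\gamma\le\varepsilon\theta$ in this case too.

By~\eqref{ell} and $h\le\varepsilon\theta$,
\[
e^{-\iu\theta}(z_1-z_2)=\pm\sqrt{8h\sin\tfrac\theta2}\;e^{-\iu(3\theta+\pi)/4}\big(1+\mc O(\varepsilon+1/C_1)\big),
\]
and the real part has absolute value at least $0.1\sqrt{h\theta}$. On the other hand, the two numbers $1-\re(e^{-\iu\theta}z_j)$ are nonnegative, so their difference is at most their sum $2\gamma+h\cos\theta$. Hence $0.1\sqrt{h\theta}\le2\gamma+\sqrt\varepsilon\sqrt{h\theta}$, and $h\lesssim\gamma^2/\theta$.

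\emph{Case 2: $0<\theta<C_1\gamma$.} Now $W$ is circulant, $|\ell|\asymp\gamma$ and $\nu_\lambda\asymp\theta^2/\gamma^3\lesssim1/\gamma$. The implied constants below may depend on $C_1$ but not on $c_2$. If $Q<2$, the second claim suffices. If $h_0\ge c_2\theta^2/\gamma$, then~\eqref{slow} suffices. So assume $Q\ge2$ and $h_0<c_2\theta^2/\gamma$.

Let $\vartheta\triangleq\theta/(2C_1)\le\gamma/2$ and $z\triangleq e^{\iu(\theta-\vartheta)}$. Then $z-\lambda=(\gamma-\iu\vartheta)(1+\mc O(\theta))$ and $z-1=\iu(\theta-\vartheta)(1+\mc O(\theta))$. Define
\[
\kappa_1\triangleq\frac{(z-\lambda)^2}{z-1}+h_0=-\frac{2\gamma\vartheta+\iu(\gamma^2-\vartheta^2)}{\theta-\vartheta}+h_0+\mc O(\gamma^2),\qquad\kappa_2\triangleq z-1+h_0.
\]
Write $\kappa_1=-a_1-\iu b_1$ and $\kappa_2=a_2+\iu b_2$. For small $c_2$ and $\gamma_0$,
\[
a_1\asymp\gamma,\qquad b_1\asymp\gamma^2/\theta,\qquad a_2\le h_0,\qquad b_2\asymp|\kappa_2|\asymp\theta.
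\]
The positive weights $\omega_j\triangleq|\kappa_j|^2/b_j$ satisfy $\omega_1+\omega_2\lesssim\gamma^2/\theta$. They make the imaginary parts cancel in
\[
\eta\triangleq-\frac{\omega_1}{\kappa_1}-\frac{\omega_2}{\kappa_2}=\frac{a_1}{b_1}-\frac{a_2}{b_2}\gtrsim\frac\theta\gamma,
\]
where the last step uses that $c_2$ is small. Let $\chi$ be a character with $W\chi=\lambda\chi$, so $|\chi(i)|=1$. On $\mathbb C^2$, set
\[
\mb q_i\triangleq\begin{pmatrix}\sqrt{\omega_1}\,\chi(i)\\\sqrt{\omega_2}\end{pmatrix},\qquad\mb e_i\triangleq\begin{pmatrix}\sqrt{\omega_1}\,\chi(i)/\kappa_1\\\sqrt{\omega_2}/\kappa_2\end{pmatrix},\qquad H_i\triangleq\mu I+\frac{\mb q_i\mb q_i^*}{\alpha\eta}.
\]
Then $\big((zI-W)^2/(z-1)+h_0I\big)\mb e=\mb q$ and $\mb q_i^*\mb e_i=-\eta$, so~\eqref{mode} holds. Since $|z|=1>\varrho(\alpha)$, Lemma~\ref{Lmode} forces the largest eigenvalue of $H_i$ to exceed $L$. Therefore
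\[
\frac h2\le h-h_0<\frac{\omega_1+\omega_2}\eta\lesssim\frac{\gamma^3}{\theta^2},
\]
and $\Delta\le h/Q$ finishes the proof.
\end{proof}

The last lemma applies to any $W$. The frequency that attains $\Lambda(0)$ gives an oscillation that satisfies Assumption~\ref{A2} on average over the nodes. One extra, constant coordinate makes it satisfy the assumption at each node.

\begin{lem}\label{Lorbit}
Let $\Lambda(0)>1$ and $\alpha=2/(L\Lambda(0))$. There are $Q_1=Q_1(W)$ and $C^\infty$ functions on $\mathbb R^3$ that satisfy Assumption~\ref{A2} with all $m_i=1$ and $\mu=L/Q_1$, such that \GT{} from a suitable starting point is periodic and does not converge to $\mb x^*$.
\end{lem}
\begin{proof}
By scaling, let $L=1$. Choose a root of unity $z\ne1$ and $\mb a\in\mb 1^\perp$ such that $\mb b\triangleq-\alpha G(z)\mb a$ has no zero entry and
\[
\eta\triangleq\tfrac1n\big(\re(\mb a^*\mb b)-\|\mb a\|^2\big)>0.
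\]
This is possible because $\alpha\Lambda(0)=2$, the inequality is strict, and $G(z)$ is invertible on $\mb 1^\perp$ for $z\neq1$. The numbers $c_i\triangleq\eta+|a_i|^2-\re(a_i^*b_i)$ sum to zero. Take $B>0$ with $c_i^2<\eta B^2$ for all $i$. In $\mathbb C\times\mathbb R=\mathbb R^3$, define
\[
\mb e^k=(z^k\mb b,\ B\mb 1),\qquad\mb u^k=(z^k\mb a,\ \mb c/B),\qquad\mb d^k=\big(z^k(zI-A)^{-1}(A-I)\mb a,\ -\mb c/B\big).
\]
These sequences satisfy both recursions in~\eqref{sys}, and $\ol{\mb d}^0=0$. Also $\langle\mb u_i^k,\mb e_i^k\rangle=\eta+|a_i|^2>\|\mb u_i^k\|^2$. So for a small $\mu<\frac12$, every pair $(\mb e_i^k,\mb u_i^k)$ lies in
\[
\mc S\triangleq\big\{(\mb x,\mb u):\ \langle\mb u,\mb x\rangle>\max\{\|\mb u\|^2,\mu\|\mb x\|^2\}\big\}.
\]
The set $\mc S$ is open, is convex in $\mb u$, and contains $(\mb x,\mb x/2)$ for all $\mb x\ne0$.

Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, zero beyond $\varepsilon$, and such that $|t\varphi'(t)|\le\varepsilon$. A slowly varying function of $\log t$ will do. Summing over one period, in which the points $\mb e_i^k$ are distinct, put
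\[
f_i(\mb x)\triangleq\tfrac14\|\mb x\|^2+\langle\mb d_i^0,\mb x\rangle+\sum_k\varphi(\|\mb x-\mb e_i^k\|)\,\big\langle\mb u_i^k-\tfrac12\mb e_i^k,\ \mb x-\mb e_i^k\big\rangle.
\]
For small $\varepsilon$, the balls of radius $\varepsilon$ about these points are disjoint and avoid the origin. Outside them, $\nabla f_i(\mb x)-\nabla f_i(0)=\mb x/2$. In the ball about $\mb e_i^k$, this difference lies within a fixed multiple of $\varepsilon$ of the segment from $\mb e_i^k/2$ to $\mb u_i^k$, and it equals $\mb u_i^k$ at the center. By compactness of the segments and openness of $\mc S$, Assumption~\ref{A2} holds with $\mb x^*=0$ when $\varepsilon$ is small. Since $\nabla f_i(0)=\mb d_i^0$, \GT{} started at $\mb x^0=\mb e^0$ follows the periodic sequence above.
\end{proof}

\subsection{Main Results}
We first combine Lemmas~\ref{Loracle} and~\ref{Lnet}.

\begin{theorem}\label{T1}
Let Assumptions~\ref{A2} and~\ref{A3} hold. Let $r>0$ and $0<\alpha\le\frac1{12L\Lambda(r)}$, and put $\delta\triangleq\min\{\frac r2,\frac{\alpha\mu}4,\frac1{4M}\}$. Then the iterates of \GT{} satisfy
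\[
\E\|\mb x^k-\mb 1\otimes\mb x^*\|^2\le\delta^{-5}D^2(1-\delta)^{2k},\qquad\forall k\ge0.
\]
In particular, \GT{} converges linearly for every $0<\alpha<\frac1{12L\Lambda(0)}$. With $\alpha=\frac1{24\mu T}$ and $\epsilon\in(0,1)$, the mean-square error is at most $\epsilon D^2$ after
\[
\mc O\Big((M+T)\log\frac{M+T}\epsilon\Big)
\]
iterations, where $T=T(W,Q)\le32Q\tau^2$.
\end{theorem}
\begin{proof}
Let $S\triangleq[\mb u,\mb e]$. In Lemma~\ref{Lnet}, use $\alpha\Lambda\le\frac1{12L}$, $\frac\delta\alpha\le\frac\mu4$ and $\Psi\mn{\mb u}\le\frac1{48L}\mn{\mb u}^2+12L\Psi^2$. Lemma~\ref{Loracle} then gives
\[
S\le\frac5{48L}\mn{\mb u}^2+\frac S4+\frac{D^2}{2\alpha}+12L\Psi^2\le\frac78S+\frac5{12}MLD^2+\frac{D^2}{2\alpha}+12L\Psi^2.
\]
The sum $S$ is finite, since there are finitely many sample paths up to time $K$. Hence
\[
\mn{\mb e}^2\le\frac S\mu\le\Big(\frac{10}3MQ+\frac4{\alpha\mu}+\frac{768Q\Lambda^2}{r^3}\Big)D^2\le\delta^{-5}D^2.
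\]
The last step uses the definition of $\delta$ and $1\le Q\Lambda\le\frac1{48\delta}$. The horizon $K$ is arbitrary, so the first claim follows. The second follows from the continuity of $\Lambda$ at $0$.

For the third, take $r=\frac1{2T}$. By monotonicity $Q\Lambda(r)\le2T$, so $\alpha=\frac1{24\mu T}$ is admissible and $\delta=\min\{\frac1{96T},\frac1{4M}\}$.
\end{proof}

By Lemma~\ref{Lindex}, the admissible range includes all $\alpha<\frac{(1-\sigma)^2}{24L}$. It therefore contains the range $\alpha<\frac mM\frac{(1-\sigma^2)^2}{140QL}$ of~\cite{XKK}. The next two theorems show when Theorem~\ref{T1} cannot be improved.

\begin{theorem}\label{T2}
Let $W$ satisfy Assumption~\ref{A3} and be symmetric or circulant. For every $Q\ge1$ and all batch sizes $m_1,\dots,m_n$, the class of problems satisfying Assumption~\ref{A1} has
\[
\mc C=\Theta\Big(M+Q\,\nu(W)+\frac{\sqrt Q}{1-\sigma}\Big).
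\]
The same holds for the class given by Assumption~\ref{A2}. The lower bound is attained by quadratics in dimension at most four.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{T1} and Lemma~\ref{Lnormal}. Lemma~\ref{LM} gives $\mc C\ge M$, and Lemma~\ref{Leig} gives $\mc C\gtrsim Q\nu(W)$. For the last term, take an eigenvalue with $\gamma=1-\sigma$. If $\theta\le\gamma$, then $|\ell|\le2\gamma$, and Lemma~\ref{Leig} gives $\mc C\ge\sqrt Q/(4\gamma)$. If $\theta>\gamma$, then $\nu_\lambda\ge1/(2\gamma)$, so $Q\nu(W)$ already dominates $\sqrt Q/\gamma$.
\end{proof}

\begin{theorem}\label{T3}
For every $W$ satisfying Assumption~\ref{A3}, there is $Q_0(W)$ with the following property. For all $Q\ge Q_0(W)$ and $M\ge1$, the class of problems satisfying Assumption~\ref{A2} with batch sizes at most $M$ has
\[
\mc C=\Theta\big(M+Q\Lambda(0)\big)=\Theta\big(M+T(W,Q)\big).
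\]
The implied constants do not depend on $W$.
\end{theorem}
\begin{proof}
Choose $r_0>0$ with $\Lambda(r_0)\le2\Lambda(0)$. For $Q\ge1/r_0$ we have $Q\Lambda(0)\le T\le2Q\Lambda(0)$, so Theorem~\ref{T1} gives the upper bound. Lemma~\ref{LM} gives $\mc C\ge M$.

Let $\alpha_0\triangleq2/(L\Lambda(0))$. If $\alpha\le\alpha_0$, then $1-\varrho(\alpha)\le2/(Q\Lambda(0))$ by~\eqref{gd}. If $\alpha\ge2/L$, then $\varrho(\alpha)\ge1$, again by~\eqref{gd}. If $\alpha_0<\alpha<2/L$, multiply the functions of Lemma~\ref{Lorbit} by $\alpha_0/\alpha\in(1/\Lambda(0),1)$. With step-size $\alpha$ the iterates $\mb x^k$ are unchanged, and Assumption~\ref{A2} holds whenever $Q\ge Q_1\Lambda(0)$. So $\varrho(\alpha)\ge1$ in this range as well, and $\mc C\ge Q\Lambda(0)/2$.
\end{proof}

The periodic instance behind Theorem~\ref{T3} need not be convex or $L$-smooth. For weights that are neither symmetric nor circulant, we do not claim that Theorem~\ref{T1} is tight within Assumption~\ref{A1}.

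Our final result shows that the factor multiplying $Q$ is caused by the tracker and can be avoided on every network.

\begin{theorem}\label{T4}
Let Assumptions~\ref{A2} and~\ref{A3} hold. Run the modified tracker~\eqref{mod} with $\alpha=\frac1{12L\Lambda'}$, where $\Lambda'\triangleq164+32/(\beta\sqrt Q)$. Then $\E\|\mb e^k\|^2\le\Gamma(1-\delta)^{2k}$ for some $\Gamma$ independent of $k$, where
\[
1/\delta=\mc O\big(M+Q+\tau\sqrt Q\big).
\]
\end{theorem}
\begin{proof}
Let $r\triangleq\beta/(2\sqrt Q)$ and $\delta\triangleq\min\{r,\frac{\alpha\mu}{16},\frac1{4M}\}$, which has the stated order. We show that
\begin{equation}\label{net2}
[\mb u,\mb e]\le\alpha\Lambda'\mn{\mb u}^2+\frac{4\delta}\alpha\mn{\mb e}^2+\Psi'(1+\mn{\mb u})
\end{equation}
with $\Psi'$ independent of $K$. The proof of Theorem~\ref{T1} then applies, with~\eqref{net2} in place of Lemma~\ref{Lnet}.

\emph{Averages.} We have $\ol{\mb v}^k=\ol{\mb w}^k=0$. Put $\mb b^k\triangleq\frac12(\ol{\mb x}^k-\ol{\bds\xi}^k)$ and $\mb a^k\triangleq\ol{\mb e}^k-\mb b^k$. Then $\mb a^{k+1}=\mb a^k-\frac\alpha2\ol{\mb u}^k$ and $\mb b^{k+1}=(1-4\beta)\mb b^k-\frac\alpha2\ol{\mb u}^k$. Let $V^k\triangleq\|\mb a^k\|^2+\|\mb b^k\|^2$. Expanding, and using $4\alpha\beta\langle\ol{\mb u}^k,\mb b^k\rangle\le\frac{\alpha^2}2\|\ol{\mb u}^k\|^2+8\beta^2\|\mb b^k\|^2$, we get
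\[
V^{k+1}\le V^k-7\beta\|\mb b^k\|^2-\alpha\langle\ol{\mb u}^k,\ol{\mb e}^k\rangle+\alpha^2\|\ol{\mb u}^k\|^2.
\]
Since $V^k\le2\|\ol{\mb e}^k\|^2+3\|\mb b^k\|^2$ and $\delta\le\beta$, inequality~\eqref{tel} gives
\begin{equation}\label{avg2}
[\ol{\mb u},\ol{\mb e}]\le\frac{V^0}\alpha+\frac{4\delta}\alpha\mn{\ol{\mb e}}^2+\alpha\mn{\ol{\mb u}}^2.
\end{equation}

\emph{Disagreement.} The state $(\mb e_\perp,\bds\xi_\perp,\mb v,\mb w+\alpha\nabla\mb f^*)$ obeys a linear recursion with input $\mb u_\perp$. Let $|z|\ge1-r$, $\zeta\triangleq z-1\ne0$ and $R\triangleq(zI-A)^{-1}$. We eliminate the last three variables, using $R(I-A)=I-\zeta R$. This shows that the transfer function from $\mb u_\perp$ to $\mb e_\perp$ is $-\alpha F(z)^{-1}$, where
\[
F(z)\triangleq\kappa I-\beta^2R-4\beta^2(I+2\beta R)^{-1}R,\qquad\kappa\triangleq\zeta+2\beta+\frac{\beta^2}\zeta=\frac{(\zeta+\beta)^2}\zeta.
\]
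By~\eqref{res}, $\|F-\kappa I\|\le21\tau\beta^2\le\beta/12$. Also $|\zeta+\beta|\ge\max\{\beta/2,|\zeta|/3\}$, so
\[
|\kappa|\ge\max\Big\{\frac\beta6,\frac{|\zeta|}9,\frac{\beta^2}{4|\zeta|}\Big\},\qquad\|F(z)\mb q\|\ge\frac{|\kappa|}2\|\mb q\|\quad\text{for all }\mb q\in\mb 1^\perp.
\]
Thus $F(z)$ is invertible, and the recursion has no eigenvalue $z\ne1$ with $|z|\ge1-r$. Nor is $1$ an eigenvalue: a fixed point with zero input has $\mb v=0$, hence $(I-A)\mb e_\perp=0$, and then all its components vanish. So the response $\bds\psi$ to the initial state has $\mn{\bds\psi}$ bounded independently of $K$.

On $|z|=1-\delta$ we have $\re\zeta\ge-\delta-|\zeta|^2/2$. Since $\delta+\beta^2/2+\beta/12\le2\beta$,
\[
-\re(\mb q^*F\mb q)\le\Big(\frac{|\zeta|^2}2+\frac{\beta^2\delta}{|\zeta|^2}\Big)\|\mb q\|^2\le\Big(41+\frac{16r}{\beta^2}\Big)|\kappa|^2\|\mb q\|^2\le\Lambda'\|F\mb q\|^2.
\]
Hence~\eqref{pars} holds with $F^{-1}$ and $\Lambda'$ in place of $G$ and $\Lambda$. Adding $n$ times~\eqref{avg2} proves~\eqref{net2}.
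\end{proof}

\end{document}
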